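\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Path}{\mathcal{C}}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
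\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\title{Path-Space Universality of Structured Neural SDEs\\ at Minimal Depth and Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A SLiSDE is a stack of linear stochastic differential equations coupled through gates. Piatti, Iannucci and Cass proved that its terminal laws are dense in $\mathcal P_2(\R^p)$ when the latent width may grow without bound. We show that a stack of fixed width approximates the law of the whole path. With depth $L$ and width $d$, the path laws are dense in the $q$-Wasserstein space over continuous $\R^p$-valued paths with a given starting point if and only if $L\ge2$ and $d\ge p$. This holds for every finite $q\ge1$. If also $d\ge8$, the number of weights can be fixed as well: an explicit family of two-layer models with constant coefficients and six real parameters is already dense. Finally, once the width is at least the output and noise dimensions, three layers approximate every $q$-integrable continuous adapted process pathwise, on the given Brownian motion. For additive noise, two layers cannot do this at any fixed width.
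\end{abstract}

\section{Introduction}
\label{sec:intro}

Calibrating a stochastic model often means matching expectations that depend on an entire trajectory. Examples are barrier probabilities, running maxima and option prices at several maturities. Whether a model class can match such data is a question about the laws it generates on path space, and the laws it generates at one date do not settle it.

\citet{PIC} introduced the SLiSDE model for this kind of calibration. Its layers are linear SDEs, which can be simulated in parallel over time, and all of its nonlinearity sits in gates between consecutive layers. Their universality result \citep[Theorem~5.3]{PIC} states that the laws of the terminal output $Y_T$ of two-layer stacks, taken over all latent widths, are dense in $\mathcal P_2(\R^p)$. The proof spends one latent coordinate on each atom of a discrete approximation of the target. It therefore concerns one date, and both the width and the number of weights diverge as the error tends to zero.

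We remove these restrictions without enlarging the model class. The guiding observation is that a gated layer integrates its gate over time. If the layer below moves quickly, one gate coordinate evaluates many different functions of the noise in succession, and the integral adds them up.

\subsection*{Related work.}
The closest results on path space let the state dimension grow. \citet{Berndt} prove that structured linear controlled differential equations with a neural readout approximate continuous causal images of compactly supported path laws. They use the $\infty$-Wasserstein distance, whereas we treat all laws with a finite moment in distances of finite order. \citet{CP} approximate adapted processes in $L^q$ by linear functionals of the Brownian signature, with unbounded truncation level. For fully nonlinear neural SDEs, \citet{KPT} approximate solutions of SDEs by approximating their coefficients.

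In finite dimensions, \citet{YLW} generate arbitrary laws from a scalar source. \citet{HPWL} show that a ReLU recurrence of width $4k+29$ with one free bias approximates any law on $[0,1]^k$, at an optimal rate in the number of iterations. Their nonlinearity acts on its own output an unbounded number of times. A two-layer SLiSDE has no nonlinear feedback.

Our proofs adapt several known ideas. Dense families with finitely many parameters, obtained by integrating a rapid oscillation, go back to \citet{Bosh}, and \citet{Yar} uses irrational winding to build universal networks of fixed size. Replacing a mixture by rapid switching is the chattering principle of control theory \citep{Warga}, applied to narrow neural ODEs by \citet{EGBO}. Storing a rounded vector in the digits of one number is the device of \citet{Park}. The lower bounds follow the rank argument of linear realisation theory \citep{Akaike}. Drawing all the randomness from one atomless scalar is also the first step of \citet{PIC}.

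\subsection*{Contributions.}
\begin{itemize}[leftmargin=1.2em,itemsep=0.2em,topsep=0.2em]
\item \textbf{One finite architecture.} A six-parameter family of two-layer models, with constant coefficients and $2\times2$ blocks, has dense path laws (Theorem~\ref{thm:six}).
\item \textbf{Minimal depth and width.} We determine exactly which depths and widths give dense path laws. Diagonal layers with additive noise attain the minimum (Theorem~\ref{thm:minimal}).
\item \textbf{Pathwise approximation.} Three diagonal layers of fixed width approximate adapted processes jointly with their driving noise. For additive noise this depth is optimal (Theorem~\ref{thm:strong}).
\end{itemize}

\section{Mathematical Background}
\label{sec:background}

Fix $T>0$, dimensions $m,p,d_0\ge1$, a point $y_0\in\R^p$ and an exponent $q\in[1,\infty)$. On a filtered space $(\Omega,\F,(\F_t),\Prob)$ we are given an $m$-dimensional Brownian motion $W$ and an initial variable $z_0\in L^2(\F_0;\R^{d_0})$, which may be deterministic. We write $|\cdot|$ for the Euclidean norm, $\odot$ for the entrywise product and $\one$ for the vector of ones.

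\subsection{Path laws and adapted processes}
Let $\Path$ be the space of continuous paths $x:[0,T]\to\R^p$ with $x_0=y_0$, under the supremum distance. Its Borel laws with finite $q$-th moment form the space $\mathcal P_q(\Path)$, with Wasserstein distance $\Was_q$. A set of laws is called dense in $\mathcal P_q(\Path)$ if every element of that space is a $\Was_q$-limit of laws in the set. For a continuous process put
\[
\|X\|_{\Sp^q}=\Bigl(\E\sup_{t\le T}|X_t|^q\Bigr)^{1/q},
\qquad\text{so that}\qquad
\Was_q\bigl(\Law(X),\Law(X')\bigr)\le\|X-X'\|_{\Sp^q}.
\]
Let $\mathcal A_q$ be the set of $\Path$-valued processes of finite $\Sp^q$ norm that are adapted to the completed filtration $\mathcal G_t=\sigma(z_0,W_s:s\le t)$.

\subsection{Three classical facts}
\begin{enumerate}[label=(F\arabic*),leftmargin=2.8em,itemsep=0.1em,topsep=0.2em]
\item If $\xi$ is a real random variable without atoms, then every Borel law on a Polish space is the law of a Borel function of $\xi$ \citep[Ch.~3]{Kall}.
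\item (Kronecker.) If $r_1,\dots,r_n\in\R$ are linearly independent over $\mathbb Q$, then $\{(\theta r_1,\dots,\theta r_n):\theta>0\}$ is dense in $(\R/2\pi\mathbb Z)^n$ \citep[Ch.~XXIII]{HW}.
\item The functions $t\mapsto c_0+\sum_{j=1}^nc_j\tanh(u_jt+v_j)$, $n\ge1$, are dense in $C([0,T])$ \citep{Cyb}.
\end{enumerate}

\section{The SLiSDE Model}
\label{sec:model}

We recall the continuous-time model of \citet[Assumption~B.1 and Remark~B.1]{PIC}.

\subsection{Layers and gates}
Let $d\ge d_0$ and $z=(z_0,0,\dots,0)\in\R^d$. A \emph{configuration} of depth $L$ and width $d$ consists of $\R^d$-valued layers $Z^{(1)},\dots,Z^{(L)}$. Each has its own coefficients and solves
\begin{equation}
\dd Z_t=\bigl((\alpha_t\odot A_t)Z_t+b_t+o_t\bigr)\dd t+\sum_{j=1}^mC^j_tZ_t\dd W^j_t+D_t\dd W_t,
\qquad Z_0=z.
\label{eq:layer}
\end{equation}
Here $\alpha\odot A$ is $A$ with its diagonal multiplied entrywise by $\alpha$. The matrices $A_t,C_t^j$ have a prescribed \emph{structure}: diagonal, block-diagonal or dense.

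The first layer has $\alpha\equiv\one$ and $o\equiv0$. Layer $\ell\ge2$ reads
\[
x_t=\bigl[\Pi(Z^{(\ell-1)}_t),\tau(t)\bigr],
\qquad
\Pi(v)=\gamma\odot\frac{v}{\sqrt{\varsigma+d^{-1}|v|^2}},
\]
where $\varsigma>0$ is fixed and $\tau$ is a fixed Lipschitz vector of time features that includes $t$. With $\sigma$ the logistic function, the offset gate is
\begin{equation}
o_t=\sigma(W_{go}x_t+c_{go})\odot(W_{io}x_t+c_{io}).
\label{eq:gate}
\end{equation}
It is a bounded Lipschitz function of $Z^{(\ell-1)}_t$. The scale gate is $\alpha_t=\one+\varepsilon\,\sigma(W_{gF}x_t+c_{gF})\odot\tanh(W_{iF}x_t+c_{iF})$ with fixed $\varepsilon\in(0,1)$. The gain $\gamma$ and all weights and biases are free. Our constructions take $W_{iF}=0$ and $c_{iF}=0$, so that $\alpha\equiv\one$.

\subsection{Coefficients and readout}
The coefficients $A,b,C^j,D$ are deterministic. Their free entries are affine functions of a hidden layer $\tanh(U\tau(t)+c)$ of arbitrary size, called the \emph{time decoder}. A configuration has \emph{additive noise} if all the $C^j$ vanish. It is \emph{autonomous} if its coefficients are constant and its gates ignore $\tau$. Autonomous configurations of given depth and width have a fixed finite number of weights.

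The output is a linear readout, shifted so that it starts at $y_0$:
\begin{equation}
Y_t=y_0+\Pi_o\bigl(Z^{(L)}_t-z\bigr),\qquad\Pi_o\in\R^{p\times d}.
\label{eq:readout}
\end{equation}

\section{Theoretical Results}
\label{sec:theory}

We address three questions, with proofs in Appendix~\ref{app:proofs}:
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=0.1em,topsep=0.2em]
\item whether finitely many weights can approximate every path law (Theorem~\ref{thm:six});
\item which depths and widths approximate every path law (Theorem~\ref{thm:minimal});
\item which depth is needed to approximate a process as a function of its noise (Theorem~\ref{thm:strong}).
\end{enumerate}

\paragraph{Standing assumptions.} The model is that of Section~\ref{sec:model}. In particular $d\ge d_0$ throughout, since otherwise the layers cannot be started. All layers share the driver $W$. \citet{PIC} also allow separate drivers, and Theorems~\ref{thm:six} and~\ref{thm:minimal} hold for that choice too, because only one layer in each construction carries noise.

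\begin{theorem}[Six parameters suffice for path laws]
\label{thm:six}
Let $d\ge\max\{p,8\}$. There is an explicit family of autonomous two-layer configurations of width $d$, indexed by $(0,\infty)^6$, whose path laws $\Law(Y)$ are dense in $\mathcal P_q(\Path)$ for every $q\in[1,\infty)$. These configurations have blocks of size at most two and additive noise, and use one Brownian coordinate.
\end{theorem}

The family is given in Eqs.~\ref{eq:six-layer} and~\ref{eq:six-gate}. Its first layer consists of four linear oscillators. Three of them open and close the gates at rationally independent times, in a pattern that depends on one Gaussian variable. The frequency of the fourth determines how far the output moves at each of these times.

With the time decoder, diagonal layers suffice and the condition $d\ge8$ disappears.

\begin{theorem}[Minimal depth and width]
\label{thm:minimal}
Fix any of the three structures, a depth $L$ and a width $d$. The path laws of the corresponding configurations are dense in $\mathcal P_q(\Path)$ if and only if
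\[
L\ge2\qquad\text{and}\qquad d\ge p.
\]
In that case diagonal configurations with additive noise are already dense.
\end{theorem}

For example, if $p=d_0=1$, two scalar linear SDEs joined by one gate approximate every law in $\mathcal P_q(\Path)$. Both theorems obtain their randomness from the noise near time zero. Problems such as optimal stopping also depend on when information arrives, and they call for a stronger notion of approximation.

\begin{theorem}[Pathwise universality]
\label{thm:strong}
Let $d\ge\max\{p,m\}$ and $\E|z_0|^q<\infty$. The outputs of additive-noise configurations of depth $L$ and width $d$ are dense in $(\mathcal A_q,\|\cdot\|_{\Sp^q})$ if and only if $L\ge3$. In that case diagonal configurations are already dense.
\end{theorem}

One target proves the necessity of the depth in both theorems. It is a Brownian motion that repeats its increments on the second half of the interval:
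\[
X^*_t=y_0+\bigl(W^1_{t\wedge T/2}+W^1_{(t-T/2)^+}\bigr)e_1 .
\]
This process belongs to $\mathcal A_q$ for every $q$.

\begin{proposition}[Lower bounds for shallow stacks]
\label{prop:lower}
Consider a configuration of width $d$ and any structure.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0.1em,topsep=0.2em]
\item If $L=1$, then $\Was_1(\Law(Y),\Law(X^*))\ge\frac1{12}\sqrt{T/(\pi d)}$.
\item If $L=2$ and the first layer has additive noise, then $\|Y-X^*\|_{\Sp^1}\ge\frac16\sqrt{T/(\pi d)}$.
\end{enumerate}
\end{proposition}

Part (a) of the next statement contains Theorem~5.3 of \citet{PIC}, with the union over all widths replaced by the smallest possible width.

\begin{corollary}[Terminal laws and calibration]
\label{cor:terminal}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0.1em,topsep=0.2em]
\item The laws of the unshifted readouts $\Pi_oZ^{(2)}_T$ of diagonal two-layer configurations of width $\max\{p,d_0\}$ are dense in $\mathcal P_2(\R^p)$. The same holds for autonomous two-layer configurations of width $\max\{p,d_0,8\}$ with blocks of size at most two.
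\item Let $\varphi_1,\dots,\varphi_n:\Path\to\R$ be continuous, with $|\varphi_j(x)|\le C(1+\sup_t|x_t|^q)$. For any targets $c_j$ and weights $w_j>0$, the loss $\sum_jw_j(\int\varphi_j\dd\mu-c_j)^2$ has the same infimum over the path laws $\mu$ of Theorem~\ref{thm:six} as over all $\mu\in\mathcal P_q(\Path)$.
\end{enumerate}
\end{corollary}

\begin{remark}[Discretisation]
The density statements also hold for the interpolated Euler--Maruyama scheme, with offsets $o_{t_k}\Delta t$, if the mesh is chosen after the weights. When $z_0$ has all moments, the scheme for a fixed configuration converges in $\Sp^2$ \citep[Theorem~B.1]{PIC}. Applying this to $z_0\one_{\{|z_0|\le R\}}$ for large $R$ gives uniform convergence in probability for general $z_0$. In our constructions the last layer only integrates the bounded drift $b+o$, so the outputs converge in every $\Sp^q$.
\end{remark}

\section{Conclusion}
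\label{sec:conclusion}

A gated stack of linear SDEs needs no growth in latent width to be universal. Two layers of the output width approximate all path laws, and from width eight onwards they do so with finitely many weights. A third layer gives pathwise approximation once the width also reaches the noise dimension. These results concern expressive power only. The constructions use large weights and fine time scales, the frequency in Theorem~\ref{thm:six} must be specified very precisely, and we make no claim that training finds these configurations.

\paragraph{Future work.} It would be useful to have rates under a bound on the weights or on the number of time steps. We also do not know the least width for Theorem~\ref{thm:six} when $p<8$, the least width for Theorem~\ref{thm:strong} when $m>p$, or whether multiplicative noise in the first layer permits pathwise universality with two layers of fixed width.

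\appendix

\section{Theoretical Results: Auxiliary Results and Proofs}
\label{app:proofs}

The proofs are arranged as follows.
\begin{itemize}[leftmargin=1.2em,itemsep=0.1em,topsep=0.2em]
\item Appendix~\ref{app:six} proves Theorem~\ref{thm:six} and is independent of the rest.
\item Appendix~\ref{app:switch} develops the switching construction, and Appendix~\ref{app:lower} proves Proposition~\ref{prop:lower}.
\item Appendices~\ref{app:minimal} and~\ref{app:strong} combine these to prove Theorems~\ref{thm:minimal} and~\ref{thm:strong}.
\item Appendix~\ref{app:cor} proves Corollary~\ref{cor:terminal}.
\end{itemize}

\paragraph{Notation.} In every construction $\Pi_o$ is the projection onto the first $p$ coordinates, and coefficients that are not mentioned are zero. Vectors with fewer than $d$ entries are padded with zeros. We write $\Path_0=\Path-y_0$, and $o_\Prob(1)$ denotes a term that tends to zero in probability.

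\subsection{Proof of Theorem~\ref{thm:six}}
\label{app:six}

The parameters are $(M,N,\kappa,\eta,\theta,\lambda)\in(0,\infty)^6$. Put
\begin{gather*}
\nu_1=\ii M,\qquad\nu_2=1+\ii(M+N),\qquad\nu_3=1+\ii(M-N),\qquad\nu_4=\ii\theta,\\
c_\lambda=\Bigl(\frac{2\lambda}{1-e^{-2\lambda T}}\Bigr)^{1/2},
\qquad
\kappa_l=\kappa\,e^{-l\pi/(pN)}\quad(l=1,\dots,p).
\end{gather*}
Group the first eight coordinates of $Z^{(1)}$ into complex coordinates $V^1,\dots,V^4$. Multiplication by a complex number is then a real $2\times2$ block. The first layer is
\begin{equation}
\begin{aligned}
\dd V^j_t&=\bigl((\lambda+\nu_j)V^j_t+\ii\lambda^2\bigr)\dd t+\lambda c_\lambda\dd W^1_t,\qquad j=1,2,3,\\
\dd V^4_t&=\bigl((\lambda+\nu_4)V^4_t+\lambda^3\bigr)\dd t,
\end{aligned}
\label{eq:six-layer}
\end{equation}
and its other coordinates stay constant. Take $\gamma=d^{-1/2}\one$, so that the corresponding coordinates of $\Pi(Z^{(1)}_t)$ are $R^j_t=V^j_t/(d\varsigma+|Z^{(1)}_t|^2)^{1/2}$. The second layer is $\dd Z^{(2)}_t=o_t\dd t$, with
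\begin{equation}
o^l_t=\sigma\Bigl(\lambda^2\bigl[\tfrac12\im(R^2_t-R^3_t)-\kappa_l\re R^1_t\bigr]\Bigr)\cdot\eta\theta\re R^4_t,
\qquad l=1,\dots,p.
\label{eq:six-gate}
\end{equation}
This has the form of Eq.~\ref{eq:gate}, and $Y^l_t=y_0^l+\int_0^to^l_s\dd s$.

\begin{proof}[Proof of Theorem~\ref{thm:six}]
Let $\mu\in\mathcal P_q(\Path)$ and $\delta>0$. We choose $M$ first, then $N,\kappa,\eta,\theta$, and $\lambda$ last.

\step{Step 1: the target as a smooth function of one angle.}
Let $\rho$ be the law of $\arctan\xi$ on $I=(-\pi/2,\pi/2)$, where $\xi$ is standard normal. By (F1), $\mu$ is the image of $\rho$ under $a\mapsto y_0+F(a,\cdot)$ for some $F\in L^q(\rho;\Path_0)$. Simple functions are dense in this space. Moreover, polynomial paths are dense in $\Path_0$ and $C_c^\infty(I)$ is dense in $L^q(\rho)$. It therefore suffices to treat
\[
F(a,t)=\int_0^tf(a,s)\dd s,\qquad f(a,s)=\sum_j\psi_j(a)h_j(s),
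\]
where the sum is finite, $\psi_j\in C^\infty_c(I)$ and the $h_j$ are $\R^p$-valued polynomials. Extend $f$ to a smooth function on $\R\times[0,T]$ by the rule $f(a+\pi,s)=-f(a,s)$.

\step{Step 2: averaging against a square wave.}
Put $\tilde f=\frac\pi2\partial_af$. Then
\begin{equation}
\frac1{2\pi}\int_{a-\pi}^{a+\pi}\tilde f(x,s)\sgn\sin(a-x)\dd x
=\frac{2f(a,s)-f(a-\pi,s)-f(a+\pi,s)}4=f(a,s),
\label{eq:average}
\end{equation}
and the integrand is $2\pi$-periodic in $x$. Define
\[
v_a(s)=\sin(a-Ms),\qquad w(s)=\tilde f(Ms,s),\qquad F_M(a,t)=\int_0^tw(s)\sgn v_a(s)\dd s .
\]
On a time interval of length $2\pi/M$, freeze the second arguments of $f$ and $\tilde f$ and apply Eq.~\ref{eq:average}. This shows that the increments of $F_M$ and $F$ over the interval differ by $O(M^{-2})$. There are $O(M)$ such intervals in $[0,t]$, and the remaining incomplete one contributes $O(M^{-1})$. The bounds are uniform in $a$ and $t$. Fix $M$ so that
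\begin{equation}
\sup_{a,t}|F_M(a,t)-F(a,t)|\le\delta,
\label{eq:FM}
\end{equation}
and fix $B>\sup_s|w(s)|$.

\step{Step 3: rationally independent switching times.}
For an integer $n\ge1$ let $N=(n+\frac12)\pi/T$. The intervals
\[
I_k=\bigl[(k-\tfrac12)\pi/N,\,(k+\tfrac12)\pi/N\bigr]\cap[0,T],\qquad k=0,\dots,n,
\]
tile $[0,T]$. Put $u_l(t)=e^t\sin Nt-\kappa_l$. Let $H(x)=\sum_{j\ge1}H_jx^j$ be the analytic local inverse at $0$ of $s\mapsto e^s\sin Ns$, so that $H_1=1/N$.

The zeros of $e^t\sin Nt$ in $[0,T]$ are the simple zeros $k\pi/N$, $k=0,\dots,n$. By the inverse function theorem and compactness, for all small $\kappa>0$ the zeros of $u_l$ in $[0,T]$ are exactly
\[
r_{l,k}=\frac{k\pi}N+H(\kappa x_{l,k}),
\qquad x_{l,k}=(-1)^ke^{-(k+l/p)\pi/N},\qquad k=0,\dots,n.
\]
Each $r_{l,k}$ is interior to $I_k$; for $k=0$ this uses $H_1>0$. Also $\sgn u_l'(r_{l,k})=(-1)^k$.

We claim that $\kappa$ can be chosen so that these $p(n+1)$ numbers are linearly independent over $\mathbb Q$. First, $H$ is not a polynomial. Otherwise $H(e^s\sin Ns)=s$ would hold for all real $s$ by analytic continuation, and it fails at $s=\pi/N$. Now let $(b_{l,k})$ be a non-zero integer array. The function $\kappa\mapsto\sum b_{l,k}r_{l,k}$ is analytic on an interval around $0$ that does not depend on the array. For $j\ge1$ its $j$-th Taylor coefficient is
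\[
H_j\sum_{l,k}b_{l,k}\,x_{l,k}^{\,j}.
\]
The moduli $|x_{l,k}|$ are distinct, so the sum is non-zero for all large $j$. Since $H_j\ne0$ infinitely often, the function does not vanish identically, and it has at most countably many zeros. There are countably many arrays, so the claim follows. Fix such a $\kappa$ for each $n$.

\step{Step 4: choice of the frequency.}
Put $\eta=B\pi/N$. By (F2) there is $\theta>0$ such that
\begin{equation}
\bigl|(-1)^{k+1}\sin(\theta r_{l,k})-w_l(r_{l,k})/B\bigr|\le1/N
\qquad\text{for all }l,k.
\label{eq:kron}
\end{equation}
Define
\[
\chi_l(a,s)=\one_{\{u_l(s)v_a(s)>0\}},
\qquad
G_l(a,t)=\eta\theta\int_0^t\chi_l(a,s)\cos\theta s\dd s .
\]
Discard the finitely many $a\in I$ for which $v_a$ vanishes at some $r_{l,k}$. For the other $a$, the step function $\chi_l(a,\cdot)$ jumps by $(-1)^k\sgn v_a(r_{l,k})$ at $r_{l,k}$. Its remaining jumps have size one and occur at zeros of $v_a$, of which there are at most $MT/\pi+1$. Integration by parts gives
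\[
\Bigl|G_l(a,t)-\eta\sum_{k:\,r_{l,k}\le t}(-1)^{k+1}\sin(\theta r_{l,k})\sgn v_a(r_{l,k})\Bigr|
\le\eta\Bigl(\frac{MT}\pi+2\Bigr).
\]
The right-hand side does not involve $\theta$. By Eq.~\ref{eq:kron}, the term subtracted from $G_l(a,t)$ is within $\eta(n+1)/N$ of
\[
\frac\pi N\sum_{k:\,r_{l,k}\le t}w_l(r_{l,k})\sgn v_a(r_{l,k}).
\]
The function $w_l\sgn v_a$ is bounded by $B$, and its total variation is at most a constant $B'$ that depends only on $f$, $M$ and $T$. Since $r_{l,k}\in I_k$, comparison with the integral over each $I_k$ shows that the last display is within $(B'+3B)\pi/N$ of the $l$-th entry of $F_M(a,t)$. The term $3B$ accounts for the short interval $I_0$ and for the interval containing $t$.

All three errors are $O(1/n)$, uniformly in $a$ and $t$. Fix $n$, and with it $N,\kappa,\eta,\theta$, so that
\begin{equation}
\sup_t|G(a,t)-F_M(a,t)|\le\delta\qquad\text{for $\rho$-almost every }a.
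\label{eq:G}
\end{equation}

\step{Step 5: realisation by the stack.}
For every $\lambda$ the variable $\xi_\lambda=c_\lambda\int_0^Te^{-\lambda s}\dd W^1_s$ is standard normal. Hence $\phi_\lambda=\arctan\xi_\lambda$ has law $\rho$. Fix $t\in(0,T]$ and let $\lambda\to\infty$. For $j\le3$, Eq.~\ref{eq:six-layer} gives
\[
\lambda^{-1}e^{-(\lambda+\nu_j)t}V^j_t
=\lambda^{-1}V^j_0+\ii\lambda\int_0^te^{-(\lambda+\nu_j)s}\dd s+c_\lambda\int_0^te^{-(\lambda+\nu_j)s}\dd W^1_s .
\]
The first term tends to $0$ and the second to $\ii$. The squared $L^2$ distance from the third to $\xi_\lambda$ is
\[
\int_0^T\bigl|e^{-\nu_js}\one_{\{s\le t\}}-1\bigr|^2c_\lambda^2e^{-2\lambda s}\dd s .
\]
This tends to zero, because the probability measures $c_\lambda^2e^{-2\lambda s}\dd s$ concentrate at $0$. In the same way $\lambda^{-2}e^{-(\lambda+\nu_4)t}V^4_t\to1$. Thus $V^4$ dominates the normalisation:
\[
\bigl(d\varsigma+|Z^{(1)}_t|^2\bigr)^{1/2}=\lambda^2e^{\lambda t}\bigl(1+o_\Prob(1)\bigr).
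\]
It follows that
\[
R^4_t=e^{\ii\theta t}+o_\Prob(1),
\qquad
\lambda R^j_t=(\xi_\lambda+\ii)e^{\nu_jt}+o_\Prob(1)\quad(j\le3).
\]
For $\zeta=\xi_\lambda+\ii$ we have the identities
\[
\tfrac12\im\bigl(\zeta e^{\nu_2t}-\zeta e^{\nu_3t}\bigr)=e^t\sin(Nt)\re\bigl(\zeta e^{\ii Mt}\bigr),
\qquad
\re\bigl(\zeta e^{\ii Mt}\bigr)=\sqrt{1+\xi_\lambda^2}\;v_{\phi_\lambda}(t).
\]
The argument of $\sigma$ in Eq.~\ref{eq:six-gate} therefore equals
\[
\lambda\Bigl[\sqrt{1+\xi_\lambda^2}\;u_l(t)\,v_{\phi_\lambda}(t)+o_\Prob(1)\Bigr].
\]
The law of the first term in the bracket does not depend on $\lambda$, and it has no atom at zero if $u_l(t)\ne0$. So, for all but finitely many $t$,
\[
o^l_t-\eta\theta\,\chi_l(\phi_\lambda,t)\cos\theta t\longrightarrow0\qquad\text{in probability}.
\]
This difference is bounded by $2\eta\theta$, so it tends to zero in $L^q(\mathrm dt\otimes\Prob)$. Integrating in time gives $\|Y-y_0-G(\phi_\lambda,\cdot)\|_{\Sp^q}\le\delta$ for large $\lambda$. The path $y_0+F(\phi_\lambda,\cdot)$ has law $\mu$. Together with Eqs.~\ref{eq:FM} and~\ref{eq:G}, this yields $\Was_q(\Law(Y),\mu)\le3\delta$.
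\end{proof}

\subsection{Switching with diagonal layers}
\label{app:switch}

A \emph{relaxed stack} is a diagonal additive-noise stack with $\alpha\equiv\one$, in which $A_t$ and $b_t$ may be arbitrary continuous functions of time. Its diffusion matrices have the form $D_t=D\diag(g_1(t),\dots,g_m(t))$, with $D$ constant and the $g_j$ continuous. We keep to this form of $D_t$ because it is the one implemented by \citet[Appendix~C.2]{PIC}.

\begin{lemma}[From continuous coefficients to decoders]
\label{lem:decoder}
Suppose that the last layer of a relaxed stack has $A=0$ and $D=0$. Then its output is an $\Sp^q$-limit of outputs of diagonal additive-noise configurations of the same depth and width.
\end{lemma}

\begin{proof}
Keep the gates and the zero coefficients. By (F3), approximate the other entries of $A$ and $b$, and the functions $g_j$, uniformly by decoders. In any one layer, the difference $E^n=Z^n-Z$ satisfies
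\[
E^n_t=\int_0^t\bigl(A^n_sE^n_s+(A^n_s-A_s)Z_s+b^n_s-b_s+o^n_s-o_s\bigr)\dd s+\int_0^t(D^n_s-D_s)\dd W_s .
\]
We have $\|Z\|_{\Sp^2}<\infty$, and the offset is Lipschitz in the previous layer. The inequalities of Gr\"onwall and Doob give $\|E^n\|_{\Sp^2}\to0$, by induction over the layers. The outputs $y_0+\Pi_o\int_0^\cdot(b^n_s+o^n_s)\dd s$ are bounded by a deterministic constant independent of $n$, so they converge in $\Sp^q$ as well.
\end{proof}

We shall repeatedly rescale and translate a layer. Let $a:[0,T]\to(0,\infty)^d$ and $c:[0,T]\to\R^d$ be $C^1$, with $c_0=0$. Let $Q$ be a continuous semimartingale with $Q_0=0$. With entrywise division, the product rule shows that
\begin{equation}
Z=a\odot(z/a_0+Q)+c
\quad\text{solves}\quad
\dd Z_t=(A_tZ_t+b_t)\dd t+a_t\odot\mathrm dQ_t,\quad Z_0=z,
\label{eq:gauge}
\end{equation}
where $A=\diag(a'/a)$ and $b=c'-Ac$.

From now on take $\gamma=2d^{-1/2}\one$. For $P=I_d$ or $P=\one\one^\top$, put
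\[
\Gamma_P(v)=\sigma\bigl(P\Pi(v)\bigr)\odot P\Pi(v).
\]
Every multiple $K\Gamma_P$ is an offset gate of the form in Eq.~\ref{eq:gate}. Since the entries of $P$ are $0$ or $1$,
\begin{equation}
\Gamma_P(se_j)=g(s)Pe_j,
\qquad
g(s)=r(s)\sigma(r(s)),\qquad r(s)=\frac{2s}{\sqrt{d\varsigma+s^2}}.
\label{eq:axis}
\end{equation}
The function $g$ is smooth, bounded and Lipschitz, with $g(0)=0$ and $g(+\infty)-g(-\infty)=2$. The derivative of $r\sigma(r)$ is $\sigma(r)(1+r\sigma(-r))$, which is negative near $r=-2$. Hence $g'(s_*)<0$ for some $s_*\in\R$.

Switching in time produces only non-negative combinations of gate values, and the scale $a$ in Eq.~\ref{eq:gauge} cannot change sign. The next lemma uses the point $s_*$ to overcome both restrictions.

\begin{lemma}[Non-negative combinations suffice]
\label{lem:cone}
Let $S\in L^q$ be a real random variable. The finite sums $\beta+\sum_i\kappa_i\,g(a_iS+c_i)$, with $\kappa_i\ge0$, $a_i>0$ and $\beta,c_i\in\R$, are dense among the Borel functions of $S$ in $L^q$.
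\end{lemma}

\begin{proof}
The closure $\mathcal K$ of these sums is a convex cone that contains the constants. By dominated convergence, the following limits hold in $L^q$ for every $x\in\R$:
\[
\lim_{a\downarrow0}\frac{g(s_*+aS)-g(s_*)}a=g'(s_*)S,
\qquad
\lim_{a\to\infty}\frac{g\bigl(a(S-x)-\sqrt a\bigr)-g(-\infty)}2=\one_{\{S>x\}} .
\]
The first gives $-S\in\mathcal K$. The second gives $h(S)\in\mathcal K$ for bounded continuous non-decreasing $h$, by uniform approximation. By truncation, the same holds for all non-decreasing Lipschitz $h$. If $h$ is any $\Lambda$-Lipschitz function, then $h(S)=(h(S)+\Lambda S)+\Lambda(-S)\in\mathcal K$. Lipschitz functions are dense in $L^q(\Law(S))$, which completes the proof.
\end{proof}

A \emph{step process} is an $\R^d$-valued process that equals a fixed $L^q$ random vector on each interval of a finite deterministic partition of $[0,T]$. Its values at the endpoints play no role. We say that a step process $S$ is \emph{available at depth $\ell$} if the following holds. For all deterministic step functions $a:[0,T]\to[0,\infty)^d$ and $c:[0,T]\to\R^d$, the process $a\odot S+c$ is a limit, in $\mathrm dt\otimes\Prob$-measure, of last layers of relaxed stacks of depth $\ell$.

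\begin{lemma}[Switching]
\label{lem:switch}
Let $S$ be available at depth $\ell$. Let $f$ be a step process such that, on each interval of a common partition, each entry $f^j$ is a Borel function of $S^j$. Let $P\in\{I_d,\one\one^\top\}$ and $\eta>0$. Then there are a relaxed stack of depth $\ell$, a constant $K>0$ and a continuous $\beta:[0,T]\to\R^d$ such that
\[
\Bigl\|\int_0^\cdot\bigl(K\Gamma_P(Z^{(\ell)}_s)+\beta_s\bigr)\dd s-\int_0^\cdot Pf_s\dd s\Bigr\|_{\Sp^q}<\eta .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cone} we may assume that, on the $k$-th interval of the partition,
\[
f^j=\beta_{kj}+\sum_i\kappa_{kji}\,g(a_{kji}S^j+c_{kji}),\qquad\kappa_{kji}\ge0,\quad a_{kji}>0 .
\]
Let $\bar\beta$ be the step function equal to $P(\beta_{kj})_{j\le d}$ on that interval. Choose $K>\max_k\sum_{j,i}\kappa_{kji}$.

Cut each interval into $n$ equal cells. Within each cell of the $k$-th interval, assign to the pairs $(j,i)$ disjoint subintervals of relative lengths $\kappa_{kji}/K$. On the subinterval of $(j,i)$ set $a=a_{kji}e_j$ and $c=c_{kji}e_j$. On the rest of the cell set $a=c=0$. By Eq.~\ref{eq:axis}, the processes $K\Gamma_P(a\odot S+c)+\bar\beta$ and $Pf$ have the same integral over every cell. Both are bounded by a deterministic constant independent of $n$. Their primitives therefore differ by $O(1/n)$, uniformly in $(t,\omega)$. Fix a large $n$.

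By availability, there are relaxed stacks whose last layers converge in measure to $a\odot S+c$. Since $\Gamma_P$ is bounded and Lipschitz, their images under $K\Gamma_P$ converge in $L^q(\mathrm dt\otimes\Prob)$. The primitives then converge in $\Sp^q$. Finally, replace $\bar\beta$ by a continuous $\beta$ that is close to it in $L^1([0,T])$.
\end{proof}

\subsection{Lower bounds: proof of Proposition~\ref{prop:lower}}
\label{app:lower}

\begin{proof}
Put $s=T/2$, and divide each half of $[0,T]$ into $n$ equal intervals. For $x\in\Path$, let $\Delta^-x\in\R^n$ list the increments of the first coordinate of $x$ over the first half. Let $\Delta^+x$ list those over the second half. Both maps are $2\sqrt n$-Lipschitz, and
\[
\Delta^+X^*=\Delta^-X^*\sim\mathcal N\Bigl(0,\frac T{2n}I_n\Bigr).
\]
For a standard Gaussian $G$ in $\R^d$ and any $v\in\R^d$,
\begin{equation}
\E|G+v|\ge\E|G|\ge\sqrt{2d/\pi}.
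\label{eq:gauss}
\end{equation}
The first inequality follows from symmetry and the triangle inequality, and the second from $|G|\ge d^{-1/2}\sum_j|G_j|$.

\step{(a) One layer.}
Take $n=2d$ and write $w=\Was_1(\Law(Y),\Law(X^*))$. The flow of Eq.~\ref{eq:layer} is affine, so $\Delta^+Y=\Psi+\Phi Z^{(1)}_s$. Here $\Psi\in\R^n$ and $\Phi\in\R^{n\times d}$ depend only on the increments of $W$ after $s$. Thus $\Delta^+Y$ lies in the affine subspace $H=\Psi+\ran\Phi$, which has dimension at most $d$ and is independent of $\Delta^-Y$.

Let $H_0$ be a deterministic affine subspace of dimension at most $d$. Projecting onto $d$ orthonormal directions normal to it and using Eq.~\ref{eq:gauss}, we get $\E\dist(\Delta^-X^*,H_0)\ge\sqrt{T/(2\pi)}$. Therefore
\[
\E\dist(\Delta^-Y,H_0)\ge\sqrt{T/(2\pi)}-2\sqrt n\,w .
\]
By independence this also holds with $H$ in place of $H_0$. The functional $|\Delta^+x-\Delta^-x|$ is $4\sqrt n$-Lipschitz and vanishes on $X^*$, so
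\[
4\sqrt n\,w\ge\E|\Delta^+Y-\Delta^-Y|\ge\E\dist(\Delta^-Y,H)\ge\sqrt{T/(2\pi)}-2\sqrt n\,w .
\]
Solving for $w$ gives (a).

\step{(b) Two layers.}
Take $n=3d$. The first layer has additive noise, so $Z^{(1)}_s$ is a deterministic affine function of $z$ plus a Wiener integral $\Xi\in\R^d$ over $[0,s]$. Let $\mathcal H$ be the completed $\sigma$-field generated by $z$, $\Xi$ and the increments of $W$ after $s$. The first layer on $[s,T]$ is $\mathcal H$-measurable, and hence so are both gates of the second layer on $[s,T]$. The second layer is affine in its own state. Therefore $\Delta^+Y=\Psi+\Phi Z^{(2)}_s$, with $\mathcal H$-measurable $\Psi\in\R^n$ and $\Phi\in\R^{n\times d}$.

The pair $(\Delta^-X^*,\Xi)$ is jointly Gaussian, and it is independent of $z$ and the later increments. Conditionally on $\mathcal H$, the vector $\Delta^+X^*=\Delta^-X^*$ is thus Gaussian with covariance $\frac T{2n}I_n-R$, where $R$ is symmetric of rank at most $d$. The space $\ker R\cap(\ran\Phi)^\perp$ has dimension at least $n-2d=d$. Still conditionally on $\mathcal H$, project onto a $d$-dimensional subspace of it. The projection of $\Delta^+Y$ is constant, and that of $\Delta^+X^*$ has covariance $\frac T{2n}I_d$. By Eq.~\ref{eq:gauss},
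\[
2\sqrt n\,\|Y-X^*\|_{\Sp^1}\ge\E|\Delta^+Y-\Delta^+X^*|\ge\sqrt{T/(3\pi)},
\]
which gives (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimal}}
\label{app:minimal}

\begin{proof}
\emph{Step 1: necessity.}
Since $\Was_q\ge\Was_1$, Proposition~\ref{prop:lower}(a) excludes $L=1$. Suppose $d<p$, and take as target the law of $t\mapsto y_0+(t/T)G$ with $G\sim\mathcal N(0,I_p)$. For any configuration there is a unit vector $v$ orthogonal to $\ran\Pi_o$. The $1$-Lipschitz functional $|\langle v,x_T-y_0\rangle|$ vanishes on $Y$ and has mean $\sqrt{2/\pi}$ under the target. So the $\Was_1$ distance is at least $\sqrt{2/\pi}$.

\step{Step 2: reduction of the target.}
Let $d\ge p$. It suffices to treat $L=2$, because further layers can be inserted at the bottom of the stack and ignored by a zero gate.

By (F1), any $\mu\in\mathcal P_q(\Path)$ is the law of $y_0+F(\xi,\cdot)$, with $\xi$ standard normal. Piecewise linear paths that vanish near time zero are dense in $\Path_0$. We may therefore assume that $F$ takes finitely many values, all of this kind. Then $F(\xi,t)=\int_0^tf_s\dd s$, where $f$ is a step process whose values are functions of $\xi$, and $f=0$ on some interval $[0,\delta)$ with $0<\delta<T$.

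The law $\mu$ does not depend on which standard normal variable is used. We take $\xi=\int_0^\delta h\dd W^1$, where $h$ is continuous, has compact support in $(0,\delta)$ and satisfies $\int h^2=1$.

\step{Step 3: the first layer.}
Let $S=0$ on $[0,\delta)$ and $S=\xi\one$ on $[\delta,T]$. We show that $S$ is available at depth one. Given step functions $a\ge0$ and $c$, we may assume that $a=0$ on $[0,\delta)$. Choose $C^1$ functions $a^r>0$ and $c^r$, $r\in\mathbb N$, that converge almost everywhere to $a$ and $c$, with
\[
a^r_0=r\one,\qquad c^r_0=0,\qquad a^r=r^{-1}\one\ \text{on the support of }h.
\]
Put $Q_t=(\int_0^th\dd W^1)\one$. By Eq.~\ref{eq:gauge}, $a^r\odot(z/r+Q)+c^r$ is a relaxed layer, with diffusion term $r^{-1}h(t)\one\dd W^1_t$. As $r\to\infty$ it converges almost everywhere to $a\odot Q+c=a\odot S+c$.

\step{Step 4: the second layer.}
Apply Lemma~\ref{lem:switch} to $S$ and $f$ with $P=I_d$, and set $\dd Z^{(2)}_t=(K\Gamma_P(Z^{(1)}_t)+\beta_t)\dd t$. The output can be made arbitrarily close in $\Sp^q$ to $y_0+F(\xi,\cdot)$. Lemma~\ref{lem:decoder} replaces this relaxed stack by a diagonal additive-noise configuration.
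\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}}
\label{app:strong}

\begin{proof}
Proposition~\ref{prop:lower} excludes $L\le2$. As before, it suffices to prove density for $L=3$. The first layer will present the Brownian increments one at a time, the second will store their rounded values in one number, and the third will evaluate functions of that number.

\step{Step 1: reduction of the target.}
Let $X\in\mathcal A_q$ and $t_k=kT/n$. Consider the piecewise linear process that starts at $y_0$ and takes the value $X_{t_k}$ at time $t_{k+1}$. By path continuity and dominated convergence, it tends to $X$ in $\Sp^q$ as $n\to\infty$. Its slope on $(t_k,t_{k+1})$ belongs to $L^q(\mathcal G_{t_k})$ and vanishes for $k=0$.

By martingale convergence, each slope is an $L^q$-limit of functions of $z$ and the increments of $W$ up to $t_k$ on dyadic refinements of the grid. These functions may be taken bounded and continuous. We pass to one such refinement, and again denote it by $t_0,\dots,t_n$. We may then assume that $X$ has slope
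\[
\Phi_k\bigl(z,\,W_{t_1}-W_{t_0},\dots,W_{t_k}-W_{t_{k-1}}\bigr)\qquad\text{on }(t_k,t_{k+1}),
\]
where each $\Phi_k$ is bounded and continuous and $\Phi_0=0$. Since $d\ge m$, we regard $W$ as $\R^d$-valued.

For small $\delta>0$ and $1\le k\le n-1$, define the disjoint intervals
\[
J_0=[\delta,2\delta],\qquad J_k=[t_k-\delta,t_k],\qquad E_k=(t_k,t_{k+1}-\delta).
\]
We call $J_0,\dots,J_{n-1}$ the \emph{windows}. Let $h_k:[0,T]\to[0,1]$ be continuous, supported in $[t_{k-1}+3\delta,t_k-2\delta]$ and equal to one on $[t_{k-1}+4\delta,t_k-3\delta]$. Put $\xi_0=z$ and $\xi_k=\int_0^Th_k\dd W$. Then $\xi_k\to W_{t_k}-W_{t_{k-1}}$ in $L^2$ as $\delta\to0$.

Let $[\,\cdot\,]$ denote entrywise rounding to a finite subset of $\R$. Take $\delta$ small, and then take this subset sufficiently wide and fine. By bounded convergence, it suffices to approximate $y_0+\int_0^\cdot f_s\dd s$, where
\begin{equation}
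f=\Phi_k([\xi_0],\dots,[\xi_k])\ \text{on }E_k,\qquad f=0\ \text{elsewhere}.
\label{eq:f}
\end{equation}

\step{Step 2: the first layer.}
Let $S=\xi_k$ on $J_k$ for $0\le k\le n-1$, and $S=0$ elsewhere. This is a step process because $z\in L^q$. We show that it is available at depth one.

Given step functions $a\ge0$ and $c$, we may assume that $a=0$ outside the windows. For $r\in\mathbb N$, take the positive step function equal to $r^{-k}(a+r^{-1}\one)$ on $J_k$ and to $r^{-n}\one$ elsewhere. Modify it within distance $1/r$ of its jumps and of time zero, to obtain a positive $C^1$ function $a^r$ with $a^r_0=\one$. Let $c^r$ be $C^1$, with $c^r_0=0$ and $c^r\to c$ almost everywhere. Put
\[
Q^r_t=\sum_{k=1}^{n-1}r^k\int_0^th_k\dd W,
\qquad
Z^r=a^r\odot(z+Q^r)+c^r .
\]
By Eq.~\ref{eq:gauge}, $Z^r$ is a relaxed layer: the $j$-th column of its diffusion matrix is a continuous multiple of $e_j$. On $J_k$ we have
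\[
r^{-k}(z+Q^r_t)=\sum_{l=0}^kr^{l-k}\xi_l\longrightarrow\xi_k .
\]
At every time $r^{-n}(z+Q^r_t)\to0$. Hence $Z^r\to a\odot S+c$ almost everywhere.

\step{Step 3: the second layer.}
Label the values of the rounding by $0,\dots,B-1$, where $B\ge2$, and let $\iota(x)$ be the label of $[x]$. The integer
\[
\Sigma_k=\sum_{l=0}^k\sum_{j=1}^dB^{ld+j}\,\iota(\xi^j_l)
\]
determines $[\xi_0],\dots,[\xi_k]$ through its digits in base $B$. Let $S'=\Sigma_k\one$ on $E_k$ and $S'=0$ elsewhere. We show that $S'$ is available at depth two.

Define $\tilde f^j=\delta^{-1}B^{kd+j}\iota(\xi^j_k)$ on $J_k$, and $\tilde f=0$ outside the windows. With $P=\one\one^\top$, put $U=\int_0^\cdot P\tilde f_s\dd s$. Then $U$ changes only during the windows, and $U=\Sigma_k\one$ on $E_k$.

Given step functions $a\ge0$ and $c$, we may assume that $a=0$ outside $\bigcup_kE_k$. Choose $C^1$ functions $a^r>0$ and $c^r$ that converge almost everywhere to $a$ and $c$, with $a^r_0=r\one$, $c^r_0=0$ and $a^r=r^{-1}\one$ on the windows. Then, almost everywhere,
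\[
\tilde Z^r:=a^r\odot(z/r+U)+c^r\longrightarrow a\odot U+c=a\odot S'+c .
\]
Fix $r$. By Eq.~\ref{eq:gauge} there are continuous $A$ and $b$, with $A$ diagonal, such that
\[
\tilde Z^r_t=z+\int_0^t\bigl(A_s\tilde Z^r_s+b_s\bigr)\dd s+r^{-1}U_t .
\]
Apply Lemma~\ref{lem:switch} to $S$ and $\tilde f/r$, with this $P$ and tolerance $\eta$. On top of the resulting first layer place
\[
\dd Z^{(2)}_t=\bigl(A_tZ^{(2)}_t+b_t+\beta_t+K\Gamma_P(Z^{(1)}_t)\bigr)\dd t,\qquad Z_0^{(2)}=z .
\]
Gr\"onwall's inequality gives $\|Z^{(2)}-\tilde Z^r\|_{\Sp^q}\le\eta\exp(T\sup_t\|A_t\|)$, and $A$ does not depend on $\eta$. Letting $\eta\to0$ and then $r\to\infty$ shows that $S'$ is available at depth two.

\step{Step 4: the third layer.}
On $E_k$, every entry of the process $f$ in Eq.~\ref{eq:f} is a function of $\Sigma_k$. Elsewhere it is zero. Lemma~\ref{lem:switch} therefore applies to $S'$ and $f$, now with $P=I_d$. Set $\dd Z^{(3)}_t=(K\Gamma_P(Z^{(2)}_t)+\beta_t)\dd t$, with the two-layer stack, $K$ and $\beta$ that the lemma provides. The output can be made arbitrarily close to $y_0+\int_0^\cdot f_s\dd s$ in $\Sp^q$. Lemma~\ref{lem:decoder} completes the proof.
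\end{proof}

\subsection{Proof of Corollary~\ref{cor:terminal}}
\label{app:cor}

\begin{proof}
\emph{(a)} Take $y_0=0$, and lift a law in $\mathcal P_2(\R^p)$ to $\Path$ by $x\mapsto(tx/T)_{t\le T}$. Evaluation at $T$ is $1$-Lipschitz, so Theorems~\ref{thm:minimal} and~\ref{thm:six} give the two claims for the shifted output $Y_T$. In both constructions the last layer is $z+\int_0^\cdot(b_s+o_s)\dd s$. Multiply its $b$, $W_{io}$ and $c_{io}$ by $r$, and divide $\Pi_o$ by $r$. The unshifted readout of the new configuration is $Y_T+r^{-1}\Pi_oz$, which tends to $Y_T$ in $L^2$ as $r\to\infty$.

\step{(b)} Convergence in $\Was_q$ implies convergence of the integrals of continuous functions with growth of order $q$. The loss is therefore continuous on $\mathcal P_q(\Path)$. By Theorem~\ref{thm:six}, the path laws of the six-parameter family form a dense subset of that space.
\end{proof}

\end{document}
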